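# On estimating resemblance and containment: a proof by rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Broder's theorem states that three ratios computed from the sketches of two documents are unbiased: two estimate their *resemblance* and one their *containment*. The sketches come from a uniformly random permutation of a finite universe. Two of the ratios can take the form 0/0, and their means are taken over the permutations for which they are defined.

We prove all three claims with one count. Place the relevant shingles on a circle and rotate their values. Over a full turn, the ratio is either never defined or averages exactly to the quantity being estimated.

The proof is self-contained and uses neither the distribution of the sample nor that of its size.

## 1 Introduction

Two documents can be compared through small samples of their contents, provided that both are sampled with the same random permutation. Broder [2, Theorem 1] gave two sampling rules: keep the $s$ smallest values, or keep the values divisible by $m$. The first yields an estimate of resemblance, and the second yields estimates of both resemblance and containment.

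For the first rule, the proof in [2] examines the sampled elements one rank at a time. The two claims about the second rule are left to the reader. They need a further step, because their denominators are random and may vanish.

The simplest complete proof that we can assemble from earlier work starts by writing each estimate as the proportion of common shingles in a sample. It then has four steps:

1. The first rule gives a uniformly distributed subset of fixed size.
2. The proportion observed in such a subset has the correct mean.
3. The second rule gives a uniformly distributed subset once we condition on its size.
4. The conditional means are averaged over all nonzero sizes.

We keep the initial rewriting, which we prove in full, and replace the four steps by one observation: a value that travels once around a circle visits every position once. The denominator stays constant along the way, so fixed and random sample sizes need no separate treatment. The gain lies in this common treatment. For the first claim alone, Broder's argument is about as short as ours. Steps 1 and 3 are not concealed in the count, which remains valid for distributions under which the sample is not uniform (Section 4.1).

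The rewriting for the first rule goes back to [2] and is spelled out by Cohen and Kaplan [4] and by Thorup [9]. The hypergeometric law behind step 2 appears in [2] and in Beyer et al. [1]. Rahman Hera, Pierce-Ward, and Koslicki [8] find the mean of the containment estimate under independent hashing by a calculation with binomial variables. Martínez, Viola, and Wang [7] treat unbiased similarity estimates from random samples more generally; we have not been able to compare their proofs with ours. Li and Li [6] use cyclic shifts of the whole universe for a different purpose, namely to obtain many hash values from one permutation.

Section 2 fixes the notation and Section 3 contains the theorem and its entire proof. Section 4 examines the assumptions.

## 2 Definitions in terms of sets

A *shingle* is a run of $w$ consecutive tokens of a document, possibly labelled with its occurrence number. Write $S(D,w)$ for the set of shingles of a document $D$. Given documents $A$ and $B$, put

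$$X=S(A,w),\qquad Y=S(B,w).$$

Their resemblance, and the containment of $A$ in $B$, are

$$r(A,B)=\frac{|X\cap Y|}{|X\cup Y|},\qquad c(A,B)=\frac{|X\cap Y|}{|X|}.$$

When speaking of $r$ we assume $X\cup Y\neq\emptyset$, and when speaking of $c$ we assume $X\neq\emptyset$.

Nothing below depends on how the sets were formed. They may be arbitrary subsets of a totally ordered universe $\Omega$. We take $\Omega$ finite, as a uniformly random permutation requires. (For infinite universes see Section 4.1.)

A ratio is an *unbiased estimate* of a number if its mean, conditional on its denominator being nonzero, equals that number. The condition is not written out in [2], but it cannot be replaced by assigning a value to 0/0 (Section 4.2).

## 3 Estimating by rotation

Let $s$ and $m$ be positive integers. For $W\subseteq\Omega$, let $\mathrm{MIN}_s(W)$ consist of the elements of $W$ that have fewer than $s$ smaller elements in $W$. These are the $s$ smallest elements, or all of $W$ if $|W|<s$. For $J\subseteq\mathbb N$, let $\mathrm{MOD}_m(J)$ consist of the multiples of $m$ in $J$.

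**Theorem 1 (Broder).** *Fix an injection $g:\Omega\to\mathbb N$ and draw a permutation $\pi$ of the finite set $\Omega$ uniformly at random. For $D=A,B$ put*

$$M(D)=\mathrm{MIN}_s\big(\pi(S(D,w))\big),\qquad L(D)=\mathrm{MOD}_m\big(g(\pi(S(D,w)))\big).$$

*Then, each mean being conditional on a nonzero denominator:*

- *The resemblance $r(A,B)$ is the mean of*
$$\frac{|\mathrm{MIN}_s(M(A)\cup M(B))\cap M(A)\cap M(B)|}{|\mathrm{MIN}_s(M(A)\cup M(B))|}.$$

- *The resemblance $r(A,B)$ is the mean of*
$$\frac{|L(A)\cap L(B)|}{|L(A)\cup L(B)|}.$$

- *The containment $c(A,B)$ is the mean of*
$$\frac{|L(A)\cap L(B)|}{|L(A)|}.$$

The first denominator never vanishes, so the first claim is unconditional. If no value of $g$ is a multiple of $m$, the other two ratios are never defined and nothing is asserted about them.

**Proof:** Let $I=X\cap Y$. Let $U=X\cup Y$ for the first two claims and $U=X$ for the third, and put $n=|U|$. The quantity to be estimated is $|I|/n$. We first check that each estimate equals

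$$\frac{|T\cap\pi(I)|}{|T|},\quad\text{where } T\subseteq\pi(U)\text{ depends only on the set }\pi(U). \tag{1}$$

For the last two, take $T=\{t\in\pi(U): m\text{ divides }g(t)\}$. Since $g$ and $\pi$ are injective, the sets in the denominator and numerator are $g(T)$ and $g(T\cap\pi(I))$, and (1) follows.

For the first, take $T=\mathrm{MIN}_s(\pi(U))$. An element of $T$ has fewer than $s$ smaller elements in any subset of $\pi(U)$. So it lies in $M(A)$ exactly when it lies in $\pi(X)$, and in $M(B)$ exactly when it lies in $\pi(Y)$. Hence $T\subseteq M(A)\cup M(B)\subseteq\pi(U)$, the set in the denominator is $T$, and the set in the numerator is $T\cap\pi(I)$.

Now place $U$ on a circle. Let $\rho$ advance each element of $U$ by one position and fix the rest of $\Omega$. The permutations of $\Omega$ fall into disjoint classes

$$\{\pi,\ \pi\rho,\ \dots,\ \pi\rho^{\,n-1}\}.$$

Within a class the image of $U$ is constant, and hence so is $T$. Discard the classes with $T=\emptyset$, where the estimate is undefined. As we run through any other class, each $t\in T$ is the value of each element of $U$ exactly once, so it is counted in the numerator of (1) exactly $|I|$ times. The average over the class is therefore

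$$\frac1n\cdot\frac{|T|\,|I|}{|T|}=\frac{|I|}{n}.$$

Every remaining class has this average, and so does their union. $\Box$

As an illustration take the example from [2] with unlabelled one-word shingles:

$$X=\{\texttt{a},\texttt{rose},\texttt{is}\},\qquad Y=\{\texttt{a},\texttt{rose},\texttt{is},\texttt{flower},\texttt{which}\}.$$

The table shows one class for the first estimate with $s=2$. Values are written by rank, and those in $T$ are bold.

| | `a` | `rose` | `is` | `flower` | `which` | estimate |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| $\pi$ | **1** | **2** | 3 | 4 | 5 | 2/2 |
| $\pi\rho$ | **2** | 3 | 4 | 5 | **1** | 1/2 |
| $\pi\rho^2$ | 3 | 4 | 5 | **1** | **2** | 0/2 |
| $\pi\rho^3$ | 4 | 5 | **1** | **2** | 3 | 1/2 |
| $\pi\rho^4$ | 5 | **1** | **2** | 3 | 4 | 2/2 |

Each shingle receives each bold value once. Three of the five shingles are common to the two documents, so the estimates average to $3/5$.

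## 4 Sampling issues

### 4.1 Choosing the random values

Let $e(\pi)$ be one of the three estimates, set to 0 when it is undefined. The count above shows that, for every $\pi$, the average of $e(\pi),\dots,e(\pi\rho^{n-1})$ is $|I|/n$ if $T\neq\emptyset$ and 0 otherwise. Suppose only that $\pi\rho$ has the same distribution as $\pi$. These $n$ terms then have equal expectations, so

$$\mathbf E\big(e(\pi)\big)=\frac{|I|}{n}\,\mathbf{Pr}(T\neq\emptyset). \tag{2}$$

Thus, for a given estimate and pair of documents, invariance under one rotation suffices. For instance, $\pi$ may be drawn uniformly from the five rows of the table. The two sampled shingles are then always neighbors on the circle, and five of the ten possible pairs never occur. The sample is not uniform, yet the estimate is unbiased. The same example serves for the second rule if $g$ sends only the two bold values to multiples of $m$.

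The argument for (2) also applies when $\pi$ is an injection into another ordered set. So for a countable $\Omega$, finite or not, we may give the shingles independent uniform values in $[0,1]$, which are almost surely distinct. The first claim holds as it stands. The other two hold if $L(D)$ keeps the values below a fixed threshold $p\in(0,1]$, since (1) is then satisfied by $T=\pi(U)\cap[0,p)$. For containment, (2) becomes

$$\mathbf E\big(e(\pi)\big)=c(A,B)\,\big(1-(1-p)^{|X|}\big),$$

which is the formula of [8].

### 4.2 The empty sample

No fixed value for 0/0 makes the last two claims of Theorem 1 hold unconditionally. Suppose that at least two values of $g$ are not multiples of $m$, and let each document have a single shingle. Both ratios are then undefined with positive probability.

If the two shingles are equal, then $r=c=1$ and the ratios equal 1 whenever they are defined, so 0/0 would have to be 1. If the shingles differ, then $r=c=0$ and the ratios equal 0 whenever they are defined, so 0/0 would have to be 0. The conditioning is therefore required by the statement itself, whatever proof is used.

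## 5 Acknowledgments

The theorem, the sketches, and the example documents are Broder's [2]. Counting around a circle is a classical device, familiar from Katona's proof of the Erdős–Ko–Rado theorem [5] and from Lahiri's circular systematic sampling (see [3, Chapter 8]), whose unbiasedness rests on the same count. The contribution of this note is to apply it to the values on $U$, where it leaves all three denominators fixed.
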